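# The cost of single-copy measurements in multiple quantum hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two quantum states can be distinguished with essentially the optimal number of samples by measuring one copy at a time. We determine how far this fact extends to $M$ hypotheses. Suppose that a collective measurement on $n$ copies identifies each of $M$ states, of arbitrary finite dimension, with error probability at most $1/4$. We prove that the number of adaptive single-copy measurements needed for the same error is, in the worst case over ensembles, $\Theta(M^{1-1/n})$ for $n\le\ln M$, $\Theta\big(\frac{nM}{\ln M}\ln\frac{en}{\ln M}\big)$ for $\ln M\le n\le M$, and $\Theta(nM)$ for $n\ge M$. Without adaptivity, and for $n\ge3$, it is $\Theta(nM\ln\min\{n,M\})$. The lower bounds come from ensembles built from random subspaces and from anticommuting observables. The upper bounds come from a simultaneous Fuchs–Caves theorem: one measurement preserves all pairwise squared Bures distances among $M$ states up to a factor of $M-1$, and this factor is optimal.

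## I. Introduction

Deciding which of several known states has been prepared is a basic step in many quantum experiments and algorithms. Its cost depends on the available measurements. A collective measurement processes all samples coherently, whereas a single-copy strategy measures each sample on arrival and stores only classical data.

Cheng, Datta, Liu, Nuradha, Salzmann, and Wilde [1] studied the sample complexity of this task. For symmetric testing between two states, they showed that repeating the Fuchs–Caves measurement [2] achieves the optimal sample complexity up to a constant factor. For $M$ states, their upper bound uses a collective measurement. Related bounds and subsequent refinements for collective measurements appear in [3–7].

On the one hand, binary tests can be combined into an $M$-ary test. If $n$ copies suffice collectively, a knockout tournament in the manner of [8] uses $O(nM)$ adaptive single-copy measurements. Giving each pair its own samples, as in [9], uses $O(nM^2\ln M)$ non-adaptive ones. Better strategies exist for pure and low-rank states [4, 10, 11].

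On the other hand, single-copy measurements can be very weak for mixed states. This is known for coset states [12] and for shadow tomography [13, 14]. The hard instances of the latter problem give $M$ states that need $O(\ln M)$ copies collectively and roughly $M$ copies otherwise. These results do not settle what happens when only two or three copies suffice collectively, whether the tournament is ever optimal, or whether a non-adaptive strategy must pay for every pair.

In this paper, we answer these questions up to universal constants. Our results have three parts:

1. We show that one measurement can serve all pairs at once, with a loss of exactly $M-1$ in the worst case (Theorem 3).
2. We determine the worst-case adaptive cost for all $n$ and $M$ (Theorem 4). For example, it is $\Theta(\sqrt M)$ for $n=2$ and $\Theta(M^{2/3})$ for $n=3$. The shadow-tomography examples correspond to the point $n\approx\ln M$ on this curve.
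3. We determine the worst-case non-adaptive cost for all $n\ge3$ and all $M$ (Theorem 5).

## II. Background

### A. Information-theoretic quantities

All Hilbert spaces are finite-dimensional, and all measurements (POVMs) have finitely many outcomes. Constants in $O$, $\Omega$, and $\Theta$ are universal. The fidelity and the squared Bures distance are

$$F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2,\qquad d_{\rm B}^2(\rho,\sigma):=2\big(1-\sqrt{F(\rho,\sigma)}\big).$$

We write $D$ for the classical or quantum relative entropy, in nats. For probability distributions, let

$$H^2(P,Q):=\sum_k\big(\sqrt{P(k)}-\sqrt{Q(k)}\big)^2,\qquad \chi^2(P\|Q):=\sum_k\frac{(P(k)-Q(k))^2}{Q(k)}.$$

Then $H^2\le D\le\chi^2$, and the total variation distance is at most $H$. The outcome distribution of a POVM $\Lambda$ on a state $\rho$ is denoted by $\Lambda(\rho)$.

### B. Measurement strategies

A *collective* strategy applies an arbitrary POVM to all copies. An *adaptive single-copy* strategy measures a prescribed number of copies one at a time, and each POVM may depend on earlier outcomes and on private randomness. It is *non-adaptive* if the POVMs do not depend on earlier outcomes. Classical computation is unrestricted.

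## III. Statement of the problem

**Definition 1 (Sample complexities).** Let $\mathcal S=\{\rho_x\}_{x=1}^M$ consist of $M\ge2$ distinct states. A strategy *identifies* $\mathcal S$ if its error probability is at most $1/4$ under every hypothesis. Let $n^*(\mathcal S)$, $n_{\rm ad}(\mathcal S)$, and $n_{\rm na}(\mathcal S)$ be the least numbers of copies with which collective, adaptive single-copy, and non-adaptive single-copy strategies do so.

**Definition 2 (Worst-case single-copy cost).** For integers $n\ge1$ and $M\ge2$, let

$$N_{\rm ad}(n,M):=\sup\{n_{\rm ad}(\mathcal S):|\mathcal S|\le M,\ n^*(\mathcal S)\le n\},$$

where the supremum ranges over all dimensions. Define $N_{\rm na}(n,M)$ in the same way.

**Remark 1 (Priors).** By the minimax theorem, as in [3], $n^*(\mathcal S)$ is the sample complexity of [1] at error $1/4$, maximized over priors. Our lower bounds hold even for the average error under the uniform prior. Our upper bounds hold under every prior.

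**Remark 2 (Trivial case).** We have $N_{\rm ad}(1,M)=N_{\rm na}(1,M)=1$.

## IV. Sample complexity results

### A. One measurement for all pairs

The Fuchs–Caves measurement turns the Bures distance of one pair into a Hellinger distance. The following theorem extends it to $M$ states. The main tool is the determinant-maximization argument of Kiefer and Wolfowitz [15], which we apply to the square roots of outcome probabilities.

**Theorem 3 (Simultaneous Fuchs–Caves measurement).** *For any $M\ge2$ distinct states there is a POVM $\Lambda^\star$, with outcome distributions $P_x:=\Lambda^\star(\rho_x)$, that has the following property. For every POVM $(\Lambda_k)_k$ there are weights $w_k\ge0$ with $\sum_kw_k\le M-1$ such that*

$$\Big(\sqrt{\operatorname{Tr}\Lambda_k\rho_x}-\sqrt{\operatorname{Tr}\Lambda_k\rho_y}\Big)^2\le w_k\,H^2(P_x,P_y)\quad\text{for all }k,x,y.\tag{1}$$

*In particular,*

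$$H^2(P_x,P_y)\ge\frac{d_{\rm B}^2(\rho_x,\rho_y)}{M-1}\quad\text{for all }x,y.\tag{2}$$

*For every $M$, no choice of measurement achieves (2) for all ensembles with a smaller constant in place of $M-1$.*

*Proof.* See Appendix B. ∎

Consequently, for every $\varepsilon\in(0,1)$, repeating $\Lambda^\star$ on

$$\left\lceil\frac{2(M-1)\ln((M-1)/\varepsilon)}{\min_{x\ne y}d_{\rm B}^2(\rho_x,\rho_y)}\right\rceil$$

copies gives error at most $\varepsilon$, by a union bound over the wrong hypotheses. Property (1) yields more. It limits how many of the $P_y$ can be close to a given $P_x$ when few copies suffice collectively (Lemma 9). Both upper bounds below follow from this counting statement.

### B. Adaptive measurements

**Theorem 4 (Adaptive single-copy cost).** *For all $n\ge1$ and $M\ge2$,*

$$N_{\rm ad}(n,M)=\begin{cases}\Theta\big(M^{1-1/n}\big),& n\le\ln M,\\[4pt] \Theta\Big(\dfrac{nM}{\ln M}\ln\dfrac{en}{\ln M}\Big),&\ln M\le n\le M,\\[8pt] \Theta(nM),& n\ge M.\end{cases}$$

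*Proof.* See Appendices D and F. ∎

The strategy repeatedly applies $\Lambda^\star$ for the surviving candidates and discards the least likely quarter of them, in the manner of successive halving [16].

For small $n$, the hard states are maximally mixed on random subspaces of relative dimension about $M^{-1/n}$. This construction is related to information locking [17] and to the random observables of [13]. For large $n$, the hard states are slight coherent rotations of one subspace in anticommuting directions. Anticommutation limits single-copy measurements, as in [14], while the coherence of the rotation helps collective measurements. This second effect raises the ratio of the two costs from $M/\ln M$ to $M$.

### C. Non-adaptive measurements

**Theorem 5 (Non-adaptive single-copy cost).** *For all $n\ge3$ and $M\ge2$,*

$$N_{\rm na}(n,M)=\Theta\big(nM\ln\min\{n,M\}\big).$$

*The upper bound is achieved by applying $\Lambda^\star$ to every copy and choosing a hypothesis of maximum likelihood.*

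*Proof.* See Appendices D and F. ∎

**Corollary 6.** *Over ensembles of at most $M$ states, the supremum of $n_{\rm ad}/n^*$ is $\Theta(M)$, and the supremum of $n_{\rm na}/n^*$ is $\Theta(M\ln M)$.*

*Proof.* The upper bounds follow from Theorems 4 and 5 with $n=\max\{3,n^*\}$. For the lower bounds, take $n=\max\{3,M\}$. ∎

## V. Applications and further avenues of research

### A. Limits on separations

Theorem 4 applies to every finite identification problem. For instance, suppose that $n\le\ln M$ coset states identify a hidden subgroup among $M$ candidates. Then $O(M^{1-1/n})$ adaptive measurements of individual coset states also do so, although they need not be computationally efficient. More generally, an ensemble can require $\Omega(M)$ adaptive single-copy measurements only if $n^*=\Omega(\ln M)$.

**Implications and future directions:** Our examples have large rank. It would be useful to find the smallest rank at which the worst-case costs occur.

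### B. The role of adaptivity

For fixed $n\ge3$, adaptivity reduces the worst-case cost from order $M$ to order $M^{1-1/n}$. For $n\ge M$, it reduces the worst-case cost only by a factor of order $\ln M$.

**Implications and future directions:** Our adaptive strategy has $O(\ln M)$ rounds. We do not know how few rounds suffice for the optimal cost.

## VI. Summary and future directions

We determined, up to constants and at error $1/4$, the worst-case cost of replacing a collective $M$-ary test by single-copy measurements. The only case left open is $N_{\rm na}(2,M)$, which our results place between $\Omega(\sqrt M)$ and $O(M)$. Further questions are the sharp dependence on a vanishing error probability, and the cost of measuring a bounded number of copies at a time.

## Appendix A: Properties of distances and divergences

**Lemma 7 (Standard facts).**

(i) $\max_\Lambda H^2(\Lambda(\rho),\Lambda(\sigma))=d_{\rm B}^2(\rho,\sigma)$ [2].

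(ii) $\|\sqrt\rho-\sqrt\sigma\|_2^2\le2d_{\rm B}^2(\rho,\sigma)$ and $\frac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)}$ [1, Appendix A].

(iii) $\max_\Lambda\sum_y\operatorname{Tr}\Lambda_y\rho_y=\min\{\operatorname{Tr}\tau:\tau\ge\rho_y\text{ for all }y\}$ [18].

(iv) Given $T$ independent samples from $P$, the probability that their likelihood under $Q$ is at least their likelihood under $P$ is at most $\big(\sum_k\sqrt{P(k)Q(k)}\big)^T\le e^{-TH^2(P,Q)/2}$.

(v) (Fano.) Suppose that $X$ is uniform on $m\ge2$ values given $J$, and can be guessed from $(J,Y)$ with error at most $1/4$. With $h_2$ the binary entropy,

$$I(X;Y|J)\ge\ln m-h_2(1/4)-\tfrac14\ln(m-1)\ge\tfrac16\ln m.$$

(vi) (Holevo.) If $Y$ is obtained by measuring $\sigma_X$, then $I(X;Y)\le\mathbb E\,D(\sigma_X\|\omega)$ for every state $\omega$.

(vii) For every $M$ there are traceless, pairwise anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_M$ on $\mathbb C^r$, with $r=2^M$. For a real unit vector $\xi$, the operator $\sum_x\xi_x\gamma_x$ is unitary. Hence $\sum_x(\operatorname{Tr}E\gamma_x)^2\le(\operatorname{Tr}E)^2$ for all $E\ge0$.

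The next estimate is a variant of inequalities in [19, 20].

**Lemma 8.** *If $\rho$ and $\omega$ are states with $\rho\le\lambda\omega$, then for every $A\ge1$,*

$$D(\rho\|\omega)\le(5+4\ln A)\|\sqrt\rho-\sqrt\omega\|_2^2+\lambda/A.$$

*Proof.* Let $f(t)=t\ln t-t+1$ and $s=\sqrt t$. For $s\le2$, the bound $\ln s\le s-1$ gives $f(t)\le(2s+1)(s-1)^2\le5(s-1)^2$. For $s\ge2$, we have $f(t)\le t\ln t\le t\ln A+t^2/A$ and $t\le4(s-1)^2$. Thus, for all $t\geq0$,

$$f(t)\le(5+4\ln A)(\sqrt t-1)^2+t^2/A.$$

Restrict to the support of $\omega$, and let $(r_i,e_i)$ and $(s_k,f_k)$ be the eigenpairs of $\rho$ and $\omega$. Substitute $t=r_i/s_k$, multiply by $s_k|\langle e_i|f_k\rangle|^2$, and sum over $i,k$. This gives the claim with $\operatorname{Tr}\rho^2\omega^{-1}$ in place of $\lambda$. That trace is at most $\lambda$ because $\sqrt\rho\,\omega^{-1}\sqrt\rho\le\lambda I$. ∎

## Appendix B: Proof of Theorem 3

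For $E\ge0$, let $a(E)$ be the orthogonal projection of $(\sqrt{\operatorname{Tr}E\rho_x})_{x=1}^M$ onto the subspace of $\mathbb R^M$ with coordinate sum zero. Set

$$\Gamma_\Lambda:=\sum_ka(\Lambda_k)a(\Lambda_k)^{\mathsf T}.$$

The set of these matrices is compact and convex. Indeed, $a(E)a(E)^{\mathsf T}$ is continuous and homogeneous of degree one in $E$. In dimension $d$, the pairs $(I/d,\Gamma_\Lambda/d)$ are therefore exactly the points with first component $I/d$ in the convex hull of the compact set $\{(E,a(E)a(E)^{\mathsf T}):E\text{ a state}\}$.

Let $W$ be the span of all $a(E)$, so that $1\le\dim W\le M-1$. By convexity, some $\Gamma_\Lambda$ has range $W$. Choose $\Lambda^\star$ to maximize the determinant of $\Gamma_\Lambda$ on $W$, and write $\Gamma=\Gamma_{\Lambda^\star}$. Inverses below are taken on $W$.

For any $\Lambda$, the derivative of $\ln\det((1-t)\Gamma+t\Gamma_\Lambda)$ at $t=0$ is nonpositive. Hence the weights $w_k:=a(\Lambda_k)^{\mathsf T}\Gamma^{-1}a(\Lambda_k)$ satisfy

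$$\sum_kw_k=\operatorname{Tr}\Gamma^{-1}\Gamma_\Lambda\le\dim W\le M-1.$$

Let $b$ be the difference of the $x$th and $y$th standard basis vectors. Then $b^{\mathsf T}\Gamma b=H^2(P_x,P_y)$, and the Cauchy–Schwarz inequality gives $(b^{\mathsf T}a(\Lambda_k))^2\le w_k\,b^{\mathsf T}\Gamma b$. This is (1). Summing over $k$ and using Lemma 7(i) gives (2).

For optimality, fix $\theta\in(0,1)$ and take $\rho_M=I/r$ and $\rho_x=(I+\theta\gamma_x)/r$ for $x<M$. Then

$$d_{\rm B}^2(\rho_x,\rho_M)=2-\sqrt{1+\theta}-\sqrt{1-\theta}\ge\theta^2/4.$$

An outcome with probability $q$ under $\rho_M$ has probability $q(1+\theta\alpha_x)$ under $\rho_x$, where $\sum_{x<M}\alpha_x^2\le1$ by Lemma 7(vii). For $|\alpha|\le1$ we have $(\sqrt{1+\theta\alpha}-1)^2\le\theta^2\alpha^2/(4(1-\theta))$. Every POVM therefore satisfies

$$\sum_{x<M}H^2(\Lambda(\rho_x),\Lambda(\rho_M))\le\frac{\theta^2}{4(1-\theta)}.$$

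Some pair thus loses a factor of at least $(1-\theta)(M-1)$. Let $\theta\to0$. ∎

## Appendix C: Counting nearby hypotheses

For an ensemble of $m\ge2$ states and its measurement $\Lambda^\star$, define

$$B(x,u):=\{y:(m-1)H^2(P_x,P_y)\le u\}.$$

**Lemma 9.** *If $n^*\le n$, then for every $x$:*

*(a) $B(x,u)=\{x\}$ for $0\le u\le1/(4n)$;*

*(b) $\ln|B(x,u)|\le400\,nu\ln(e/u)$ for $0<u\le1$;*

*(c) $|B(x,u)|\le(6u)^n$ for $u\ge1$.*

*Proof.* For $y\ne x$, identification gives $\frac12\|\rho_x^{\otimes n}-\rho_y^{\otimes n}\|_1\ge\frac12$, so $F(\rho_x,\rho_y)^n\le3/4$. Therefore

$$1-nd_{\rm B}^2/2\le(1-d_{\rm B}^2/2)^n\le\sqrt3/2,$$

and $d_{\rm B}^2(\rho_x,\rho_y)>1/(4n)$. Now (a) follows from (2).

Write $B=B(x,u)$. For a POVM indexed by $y\in B$, property (1) gives

$$\sqrt{\operatorname{Tr}\Lambda_y\rho_y}\le\sqrt{\operatorname{Tr}\Lambda_y\rho_x}+\sqrt{w_yu/(m-1)}.$$

The triangle inequality in $\ell_2$ yields $\sum_{y\in B}\operatorname{Tr}\Lambda_y\rho_y\le(1+\sqrt u)^2$. By Lemma 7(iii), there is an operator $\tau$ with

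$$\rho_y\le\tau\quad(y\in B),\qquad\operatorname{Tr}\tau\le(1+\sqrt u)^2.$$

Since $\rho_y^{\otimes n}\le\tau^{\otimes n}$, summing the success probabilities of the collective test over $B$ gives $\frac34|B|\le(\operatorname{Tr}\tau)^n$. For $u\ge1$ the right side is at most $(4u)^n$, which proves (c).

For $0<u\le1$, put $\omega=(1-u)\rho_x+u\tau/\operatorname{Tr}\tau$, and let $y\in B$. Then $\rho_y\le(4/u)\omega$. By (2) and Lemma 7(ii), $\|\sqrt{\rho_y}-\sqrt{\rho_x}\|_2^2\le2u$. Operator monotonicity of the square root gives

$$\|\sqrt{\rho_x}-\sqrt\omega\|_2^2\le2-2\sqrt{1-u}\le2u.$$

Hence $\|\sqrt{\rho_y}-\sqrt\omega\|_2^2\le8u$. Lemma 8 with $A=u^{-2}$ gives

$$D(\rho_y\|\omega)\le8u\big(5+8\ln(1/u)\big)+4u\le64u\ln(e/u).$$

Apply Lemma 7(v) and (vi) to the uniform prior on $B$, with reference state $\omega^{\otimes n}$. This yields $\frac16\ln|B|\le64nu\ln(e/u)$ and proves (b). ∎

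## Appendix D: Proof of the upper bounds in Theorems 4 and 5

### 1. Non-adaptive measurements

We sum error probabilities in order of distance, as in local entropy arguments [21]. Suppose that $\mathcal S$ has $m\le M$ states and $n^*(\mathcal S)\le n$. Fix the true hypothesis $x$, and list the numbers $(m-1)H^2(P_x,P_y)$, for $y\ne x$, as $u_1\le\dots\le u_{m-1}$.

By Lemma 9(a), every $u_j$ exceeds $1/(4n)$. Parts (b) and (c), together with $|B(x,u)|\le M$, then give

$$\ln(j+1)\le\ln|B(x,u_j)|\le\kappa u_j,\qquad\kappa:=\min\{400n\ln(4en),\,4n\ln M\}.$$

Take $T=\lceil6\kappa M\rceil$ copies. By Lemma 7(iv), the maximum-likelihood error is at most

$$\sum_je^{-3\kappa u_j}\le\sum_{j\ge1}(j+1)^{-3}<1/4.$$

This proves the upper bound in Theorem 5.

### 2. Adaptive measurements

Define

$$g(z):=\begin{cases}e^{1-1/z},&0<z\le1,\\ z\ln(ez),&z\ge1,\end{cases}\qquad\Phi(n,M):=M\min\{n,\,g(n/\ln M)\}.$$

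The ratio $\ln(eM/\ln M)/\ln M$ lies between two positive constants for $M\ge2$. Theorem 4 is therefore equivalent to $N_{\rm ad}=\Theta(\Phi)$. Note that $\Phi\ge1$. By Remark 2, we may assume $n\ge2$.

**Choice of radius.** Consider $m\ge2$ states with $n^*\le n$. Call $u$ *admissible* if $|B(x,u)|\le m/2$ for all $x$. We claim that $u_m:=cm/\Phi(n,m)$ is admissible for a universal $c>0$.

Put $z=n/\ln m$. The radius $1/(4n)$ is admissible by Lemma 9(a), so it suffices to find an admissible radius that is $\Omega(1/g(z))$. For $m\le3$ we have $g(z)\ge n/2$, and we are done. For $m\ge4$ we have $\ln(m/2)\ge\frac12\ln m$. Set $c_0=10^{-4}$.

- If $z\ge1$, take $u=c_0/g(z)$. Then $\ln(e/u)\le(2+\ln(1/c_0))\ln(ez)$, and Lemma 9(b) gives $\ln|B(x,u)|\le400c_0(2+\ln(1/c_0))\ln m\le\frac12\ln m$.
- If $z\le1$, then $c_0$ is admissible by Lemma 9(b). By Lemma 9(c), so is $m^{1/n}/12$ whenever it is at least one. In either case $c_0m^{1/n}/12=ec_0/(12g(z))$ is admissible.

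**Strategy.** In round $j=1,2,\dots$, let $m$ be the number of surviving candidates. Apply their measurement $\Lambda^\star$ to $\lceil2(j+3)m/u_m\rceil$ fresh copies. Keep the $\lfloor3m/4\rfloor$ candidates with the highest likelihood in this round, and stop when one remains. Every subensemble has $n^*\le n$, so the claim applies in each round.

**Error.** Suppose that the true hypothesis $x$ is discarded in round $j$. At least $\lfloor3m/4\rfloor$ other candidates then have likelihood at least that of $x$. At most $m/2-1$ of them lie in $B(x,u_m)$, so at least $m/4$ lie outside it. By Lemma 7(iv), the expected number of such candidates outside the ball is at most $me^{-j-3}$. Markov's inequality bounds the total error by $\sum_{j\ge1}4e^{-j-3}<1/4$.

**Cost.** Round $j$ uses $O(j\,\Phi(n,m))$ copies, with $m\le(3/4)^{j-1}M$. For $n\ge2$, the continuous function $\ell\mapsto\ln g(n/\ell)$ has derivative at least $-\max\{1/2,2/\ell\}$ for $\ell\ne n$. Integrating from $\ln m$ to $\ln M$ gives

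$$\Phi(n,m)=O\big(\sqrt{m/M}\;\Phi(n,M)\big).$$

The costs of the rounds therefore sum to $O(\Phi(n,M))$. ∎

## Appendix E: The hard ensembles

We first give a sufficient condition for collective identification and a lower bound for adaptive strategies.

**Lemma 10.** *Let $V_x$ be isometries from $\mathbb C^R$ into a common space, and let $\Pi$ be a projection on that space. Suppose that, for all $x$,*

$$V_x^\dagger\Pi V_x=(1-\delta)I,\qquad\sum_{y\ne x}\|V_x^\dagger\Pi V_y\|_2^2/R\le b.$$

*Then some measurement distinguishes the states $V_xV_x^\dagger/R$ with error at most $2\delta+b$ under every hypothesis.*

*Proof.* The block matrices $G=(V_x^\dagger V_y)_{x,y}$ and $G_1=(V_x^\dagger\Pi V_y)_{x,y}$ satisfy $G\ge G_1\ge0$. The pretty-good measurement succeeds under $x$ with probability $\|(\sqrt G)_{xx}\|_2^2/R$ [4, Section 2]. This is at least $t^2\ge2t-1$, where $t=\operatorname{Tr}(\sqrt G)_{xx}/R$.

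For $s\ge0$ we have $2s-3s^2+s^4=s(s-1)^2(s+2)\ge0$. Hence $\sqrt G\ge\sqrt{G_1}\ge(3G_1-G_1^2)/2$, and

$$t\ge\tfrac12\big[3(1-\delta)-(1-\delta)^2-b\big]\ge1-\delta-b/2.\qquad∎$$

**Lemma 11.** *Let $\mathcal S$ have $M\ge2$ states. Suppose that a state $\omega$ satisfies $\sum_xH^2(\Lambda(\rho_x),\Lambda(\omega))\le\beta$ for every POVM $\Lambda$. Then $n_{\rm ad}(\mathcal S)\ge M/(512\beta)$.*

*Proof.* The argument is a form of Hellinger subadditivity; compare [22]. Take a strategy on $T$ copies, and fix its randomness so that its success probability under the uniform prior is at least $3/4$. Let $\mathsf P_x$ and $\mathsf Q$ be the laws of the transcript under $\rho_x$ and $\omega$.

Let $h_{x,t}$ be the squared Hellinger distance between the corresponding conditional laws of outcome $t$. It is a function of the first $t-1$ outcomes. Let $\mathcal E_x$ be the event $\sum_th_{x,t}>1/64$. Since $\sum_xh_{x,t}\le\beta$ on every transcript, $\sum_x\mathsf Q(\mathcal E_x)\le64T\beta$.

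Define $\widetilde{\mathsf P}_x$ by supplying $\rho_x$ at step $t$ if $\sum_{s\le t}h_{x,s}\le1/64$, and $\omega$ otherwise. It agrees with $\mathsf P_x$ outside $\mathcal E_x$. Its conditional squared Hellinger distances $\tilde h_t$ from $\mathsf Q$ sum to at most $1/64$ on every transcript.

The affinity $\sum\sqrt{\widetilde{\mathsf P}_x\mathsf Q}$ is the expectation of $\prod_t(1-\tilde h_t/2)$ under the law whose conditionals are the normalized geometric means of those of $\widetilde{\mathsf P}_x$ and $\mathsf Q$. It is thus at least $1-1/128$, so the total variation distance between the two laws is at most $1/8$. Therefore

$$\mathsf P_x(\text{guess }x)\le\widetilde{\mathsf P}_x(\mathcal E_x\cup\{\text{guess }x\})\le\mathsf Q(\mathcal E_x)+\mathsf Q(\text{guess }x)+\tfrac18.$$

Averaging over $x$ gives $\frac34\le64T\beta/M+\frac12+\frac18$. ∎

**Lemma 12 (Random subspaces).** *For all $n\ge1$ and $M\ge2$, there are $M$ states with $n^*\le n$ and $n_{\rm ad}=\Omega(M^{1-1/n})$.*

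*Proof.* Put $L=\lceil(4eM)^{1/n}\rceil$, so that $2\le L\le12M^{1/n}$. Let $d=Lr$, and let $\Pi_1,\dots,\Pi_M$ be independent Haar-random projections of rank $r$ on $\mathbb C^d$. Set $\rho_x=\Pi_x/r$ and

$$K:=\{\xi\in\mathbb R^M:\|\xi\|_\infty\le1,\ \|\xi\|_2^2\le L\}.$$

We show that, with probability tending to one as $r\to\infty$,

$$\frac{\operatorname{Tr}\Pi_x\Pi_y}{r}\le\frac{1+1/n}{L}\quad(x\ne y),\qquad\Big\|\sum_x\xi_x(L\Pi_x-I)\Big\|_\infty\le40L\quad(\xi\in K).\tag{3}$$

For a unit vector $v$, the variable $Y_x=\langle v|\Pi_x|v\rangle$ has law $\mathrm{Beta}(r,d-r)$, with mean $1/L$ and variance at most $1/d$. Given $\Pi_y$, the quantity $\operatorname{Tr}\Pi_x\Pi_y/r$ is an average of variables with this law. Chebyshev's inequality gives the first part of (3).

If $Z\sim\mathrm{Gamma}(d)$ is independent of $Y_x$, then $Y_xZ\sim\mathrm{Gamma}(r)$. Jensen's inequality gives

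$$\mathbb E e^{sdY_x}\le\mathbb Ee^{sY_xZ}=(1-s)^{-r}\le e^{rs+rs^2}\qquad(|s|\le1/2).$$

Write $\alpha_x=LY_x-1$. For $\xi\in K$, taking $s=\pm\xi_x/2$ and using independence yields $\mathbb E\exp(\pm\frac r2\sum_x\xi_x\alpha_x)\le e^{d/4}$. Thus

$$\Pr\Big\{\Big|\sum_x\xi_x\alpha_x\Big|>10L\Big\}\le2e^{-19d/4}.$$

Take a $1/4$-net of the unit sphere of size at most $9^{2d}$. Take also a finite $1/2$-net of $K$ in the norm whose unit ball is $K$; its size does not depend on $r$. Since $2\ln9<19/4$, the union bound over both nets tends to zero. Passing from each net to the whole set costs a factor of two [23], which proves (3).

Fix projections satisfying (3). Apply Lemma 10 to isometries onto the ranges of $\Pi_x^{\otimes n}$, with $\Pi=I$. Here $\delta=0$ and we may take $b=eM/L^n\le1/4$, so $n^*\le n$.

Now let $\omega=I/d$. Suppose that a POVM element proportional to $|v\rangle\langle v|$ has probability $q$ under $\omega$. Its probability under $\rho_x$ is $q(1+\alpha_x)$, and

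$$\sum_x(\sqrt{1+\alpha_x}-1)^2\le h:=\sum_x\min\{\alpha_x^2,|\alpha_x|\}.$$

Let $\xi_x$ be $\alpha_x$ clipped to $[-1,1]$. Then $\sum_x\xi_x\alpha_x=h$ and $\|\xi\|_2^2\le h$. If $h>L$, then $\sqrt{L/h}\,\xi\in K$, and (3) gives $\sqrt{Lh}\le40L$. So $h\le1600L$ in all cases.

Refining a POVM into rank-one elements does not decrease Hellinger distances. Lemma 11 therefore applies with $\beta=1600L$. ∎

**Lemma 13 (Rotated subspaces).** *Let $n,j$ be positive integers with $p:=64j/n<1$. With $\gamma_x$ as in Lemma 7(vii), define*

$$V_x=\sqrt{1-p}\,|0\rangle\otimes I+\sqrt p\,|1\rangle\otimes\gamma_x,\qquad\rho_x=V_xV_x^\dagger/r,$$

*and let $\omega=\big((1-p)|0\rangle\langle0|+p|1\rangle\langle1|\big)\otimes I/r$. Then:*

*(a) any $m$ of the states can be distinguished collectively from $n$ copies, with error at most $1/30+mp^j$ under every hypothesis;*

*(b) $\sum_x\chi^2(\Lambda(\rho_x)\|\Lambda(\omega))\le4p$ for every POVM $\Lambda$.*

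*Proof.* (a) Let $\Pi$ project onto the span of basis states in which at least $j$ of the $n$ flag qubits equal one. Then

$$(V_x^{\otimes n})^\dagger\Pi V_y^{\otimes n}=\sum_{A\subseteq\{1,\dots,n\},\ |A|\ge j}\pi_A\,(\gamma_x\gamma_y)^{\otimes A},\qquad\pi_A=p^{|A|}(1-p)^{n-|A|},$$

where identities act outside $A$. For $x=y$ this equals $(1-\delta)I$, and Chebyshev's inequality gives

$$\delta=\Pr\{\mathrm{Bin}(n,p)<j\}\le\frac{64j}{(63j)^2}\le\frac1{60}.$$

For $x\ne y$, the unitary $\gamma_x\gamma_y$ is traceless. The operators $(\gamma_x\gamma_y)^{\otimes A}$ are thus orthonormal for the normalized Hilbert–Schmidt inner product. The squared normalized norm of the sum is $\sum_{|A|\ge j}\pi_A^2\le p^j$. Apply Lemma 10.

(b) Write a POVM element $E$ in blocks $E_{00},E_{01},E_{10},E_{11}$ according to the flag. Then

$$\operatorname{Tr}E(\rho_x-\omega)=\frac{2\sqrt{p(1-p)}}r\operatorname{Re}\operatorname{Tr}E_{01}\gamma_x.$$

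Since $E\ge0$, the Cauchy–Schwarz inequality gives $|\operatorname{Tr}E_{01}U|^2\le\operatorname{Tr}E_{00}\operatorname{Tr}E_{11}$ for every unitary $U$. Take $U=\sum_x\xi_x\gamma_x$ and maximize over real unit vectors $\xi$. This yields

$$\sum_x\big(\operatorname{Tr}E(\rho_x-\omega)\big)^2\le\frac{4p(1-p)}{r^2}\operatorname{Tr}E_{00}\operatorname{Tr}E_{11}\le\operatorname{Tr}(E\omega)\,\frac{4p\operatorname{Tr}E_{11}}r.$$

Divide by $\operatorname{Tr}E\omega$ where it is nonzero and sum over outcomes, using $\sum_E\operatorname{Tr}E_{11}=r$. ∎

## Appendix F: Proof of the lower bounds in Theorems 4 and 5

### 1. Adaptive measurements

Put $z=n/\ln M$. If $z\le160^2$, Lemma 12 gives $N_{\rm ad}(n,M)=\Omega(Me^{-1/z})=\Omega(\Phi(n,M))$.

Otherwise, use Lemma 13 with $j=\lceil8\ln M/\ln z\rceil$. Then $j\le1+\ln M\le\frac52\ln M$, so $p\le160/z\le z^{-1/2}$ and $Mp^j\le M^{-3}\le1/8$. Hence $n^*\le n$. Lemma 11 with $\beta=4p$ gives

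$$n_{\rm ad}=\Omega(Mn/j)=\Omega\big(M\min\{n,z\ln z\}\big)=\Omega(\Phi(n,M)).$$

This completes the proof of Theorem 4. ∎

### 2. Non-adaptive measurements

Suppose that $M'$ states $\rho_x$ satisfy $\sum_x\chi^2(\Lambda(\rho_x)\|\Lambda(\omega))\le\beta$ for every POVM. Divide them into groups of equal size $m\ge2$, let $J(x)$ be the group of $x$, and set

$$\rho_x':=\tfrac12\rho_x\oplus\tfrac12|J(x)\rangle\langle J(x)|,\qquad\omega_J':=\tfrac12\omega\oplus\tfrac12|J\rangle\langle J|.$$

Thus a copy contains either the original state or its group label. The compression of a POVM to the first summand is again a POVM. Joint convexity of $D$ and the bound $D\le\chi^2$ therefore give

$$\sum_xD\big(\Lambda(\rho_x')\,\|\,\Lambda(\omega_{J(x)}')\big)\le\beta/2.$$

Let $X$ be uniform. Take a non-adaptive strategy that identifies $\{\rho'_x\}$ from $T$ copies, and fix its randomness so that its average error is at most $1/4$. Its transcript $Y$ has a product law given $X$, with the same POVMs for every group. Hence $I(X;Y|J)\le T\beta/(2M')$, and Lemma 7(v) gives

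$$n_{\rm na}(\{\rho_x'\})\ge\frac{M'\ln m}{3\beta}.\tag{4}$$

**Case $n\ge4096$.** Put $n'=\lfloor n/4\rfloor$, $m=\min\{M,\lfloor n'/512\rfloor\}\ge2$, and $M'=m\lfloor M/m\rfloor\ge M/2$. Take $M'$ states from Lemma 13, with $n'$ in place of $n$ and $j=1$. Then $p=64/n'$ and $\beta=4p$.

By Chebyshev's inequality, $4n'$ copies of $\rho_x'$ contain a label and at least $n'$ copies of $\rho_x$, except with probability at most $1/n'$. Applying Lemma 13(a) within the revealed group gives total error at most $1/n'+1/30+1/8<1/4$. So $n^*\le n$, while (4) gives

$$n_{\rm na}=\Omega(nM\ln m)=\Omega\big(nM\ln\min\{n,M\}\big).$$

**Case $3\le n<4096$.** Use the $\lfloor M/2\rfloor$ groups $\{(I+\gamma_J)/r,\ (I-\gamma_J)/r\}$, with $\omega=I/r$. Lemma 7(vii) allows $\beta=2$. With probability $3/4$, three copies of $\rho_x'$ contain both a label and an original state. Measuring $\gamma_J$ on that state then identifies the hypothesis exactly. So $n^*\le3$, while (4) gives $n_{\rm na}=\Omega(M)$, which is the required order for bounded $n$.

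This completes the proof of Theorem 5. ∎
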